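# How Many Trajectories Must Be Seen in Linear Adversarial MDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear Markov decision process (MDP) is reduced to linear optimization, the optimizer needs only the losses of the policies it selects. Trajectories serve to estimate feature visitations. We ask how many trajectories a learner has to see at all. Suppose it may inspect $N$ of its $K$ episodes and receives only the total loss in the others. We show that the minimax regret against adversarial losses is
$$\sqrt K+\frac{K}{N\sqrt{1+\lambda N}},$$
up to factors polynomial in the dimension, the horizon and $\log K$. Here $\lambda\ge0$ is the eigenvalue in the exploratory assumption. Existing simulator-free algorithms with $\sqrt K$ regret use all $K$ trajectories. By our result, about $K^{1/3}$ are necessary and sufficient when $1/\lambda$ is polynomial in the dimension, and about $K^{1/2}$ when $\lambda=0$.

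## 1 Introduction

Reinforcement learning theory usually lets the learner see every state that its policy visits. In deployed systems this can be the expensive part of the feedback. A policy runs on a remote device and returns a score, while the full record of an episode is costly or sensitive to collect.

Linear MDPs (Jin et al., 2020) with adversarial losses are a basic model of large, non-stationary environments. Kong et al. (2023) treat them as linear bandits whose arms are the feature visitation vectors of policies. Under an exploratory assumption, their algorithm GLAP has regret $\tilde O(K^{4/5})$. Later work removed the assumption and reached $\tilde O(\sqrt K)$ by learning from every trajectory (Liu et al., 2024, 2026; Kulkarni et al., 2026).

GLAP has a property that its successors gave up: after estimating the feature visitations, it never looks at a state again. This suggests treating the number $N$ of observed trajectories as a resource. Estimating a feature visitation from $N$ trajectories leaves an error of order $N^{-1/2}$. One might therefore expect regret $K/\sqrt N$, so that $\sqrt K$ regret would need a constant fraction of all trajectories.

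In this paper, we determine the trade-off and find that far fewer are needed. Let $d$ be the feature dimension and $H$ the horizon. Our contributions are the following.

- We give an algorithm with regret $\mathrm{poly}(d,H)\cdot\tilde O\big(\sqrt K+K/(N\sqrt{1+\lambda N})\big)$, with high probability against an adaptive adversary (Theorem 1). It is not given an exploratory policy.
- We prove a matching lower bound with two actions, $H=3$ and $d=O(\log^2K)$ (Theorem 2). Thus the exploratory assumption, which is not needed for $\sqrt K$ regret, changes the exponent of the number of trajectories.
- We introduce two techniques. One replaces estimates of feature visitations by relative estimates of nonnegative gap functions. The other splits any loss sequence into $\mathrm{poly}(d,H,\log K)$ periods in which all relevant gaps are small.

**Table 1.** Results for unknown transitions. Factors polynomial in $d,H,\log K$ and lower-order terms are omitted.

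| | Exploratory assumption | Trajectories used | Regret |
|---|---|---|---|
| Kong et al. (2023) | yes | $K^{4/5}$ | $K^{4/5}$ |
| Kong et al. (2023), with a simulator | yes | $K^2$ | $\sqrt K$ |
| Liu et al. (2024, 2026); Kulkarni et al. (2026) | no | $K$ | $\sqrt K$ |
| This paper | no | $K^{1/2}$ (optimal) | $\sqrt K$ |
| This paper | yes | $\min\{K^{1/2},(K/\lambda)^{1/3}\}$ (optimal) | $\sqrt K$ |

## 2 Related Work

**Linear adversarial MDPs.** Luo et al. (2021) obtained the first sublinear regret with unknown transitions and bandit feedback. Liu et al. (2024) obtained $\tilde O(\sqrt{d^7H^7K})$ by updating the feature estimates throughout the game. Polynomial-time algorithms are due to Kulkarni et al. (2026), with regret $\tilde O(d^3H^4\sqrt K)$, and Liu et al. (2026), with regret $\tilde O(d^5H^{9/2}\sqrt K)$.

**Restricted feedback.** Aggregate feedback hides the individual losses but reveals every trajectory (Cohen et al., 2021; Liu et al., 2026). Zhuo et al. (2026) hide all trajectories of a tabular MDP, at a cost exponential in the horizon. For stochastic contextual linear bandits, Hanna et al. (2022, 2023) study the number of bits needed per context and give a reduction to linear bandits. Label-efficient prediction has rate $K/\sqrt N$ (Cesa-Bianchi et al., 2005), but there the remaining rounds reveal nothing.

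**Tools.** We borrow the following ideas.

- Our probes are a form of barycentric spanner (Awerbuch and Kleinberg, 2004). We count probes and periods by eluder arguments (Russo and Van Roy, 2013; Jiang et al., 2017).
- Normalizing policies by their slack follows the reduction from approachability to regret minimization (Abernethy et al., 2011).
- Lemma 6 adapts follow-the-approximate-leader (Hazan et al., 2007).
- Our fallback policy is standard per-state policy optimization (Even-Dar et al., 2009; Luo et al., 2021).
- The hard instances are inspired by statistical query lower bounds for halfspaces (Feldman, 2011; Diakonikolas and Kane, 2022).

## 3 Preliminaries

The state space is countable and split into layers $\mathcal S_1,\dots,\mathcal S_H$. The action set is finite. No bound depends on either size. The initial distribution is fixed and may be unknown.

**Definition 1 (Linear MDP with adversarial losses).** There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that, for $s\in\mathcal S_h$,
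$$P(\cdot\mid s,a)=\phi(s,a)^\top\mu_h\quad(h<H),\qquad \ell_k(s,a)=\phi(s,a)^\top\theta_{k,h}\in[0,1].$$
The unknown parameters satisfy $\|\theta_{k,h}\|\le\sqrt d$ and $\|\mu_hV\|\le\sqrt d\sup|V|$, where $\mu_hV=\int V\,d\mu_h$.

For $u=(u_h)_{h\le H}$ and $s\in\mathcal S_h$, we abbreviate $\phi(s,a)^\top u_h$ to $\phi(s,a)^\top u$. Policies may be randomized and history dependent. The adversary chooses $\theta_k$ knowing the earlier episodes. With feature visitations $\phi_{\pi,h}=\mathbb E_\pi\phi(s_h,a_h)$, define
$$V_k(\pi)=\sum_h\phi_{\pi,h}^\top\theta_{k,h},\qquad \mathrm{Reg}(K)=\sum_kV_k(\pi_k)-\inf_\pi\sum_kV_k(\pi).$$

**Definition 2 (Inspection budget).** Before each episode, the learner commits to a policy and declares whether the episode is *inspected*. An inspected episode reveals its states, actions and losses. Any other episode reveals only its total loss. At most $N\ge1$ episodes may be inspected.

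**Assumption 1 (Exploratory assumption).** The learner knows a number $\lambda\ge0$ such that, for every $h$,
$$\sup_\pi\lambda_{\min}\big(\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\big)\ge\lambda.$$

For $\lambda>0$ this is the assumption of Kong et al. (2023), with a known lower bound. For $\lambda=0$ it is vacuous.

**Conventions.** Let $m=dH+1$ and $\kappa=\lceil C_0m\log(mK/\delta)\rceil$, where $\delta\le1/2$ and $C_0$ is a large absolute constant. Regret never exceeds $HK$, so in the upper bound we may assume that $K$ exceeds any fixed power of $\kappa$.

Every logarithm of a covering number or union bound below is then $O(m\log(K/\delta))$, and we choose $C_0$ to make it at most $\kappa/10^4$. "With high probability" means with failure probability at most $\delta/K^2$.

Similarly, let $\Lambda_j=\varrho I+\sum_{i\le j}z_iz_i^\top$ in dimension at most $m$, where $1/\varrho$, $n$ and all $\|z_i\|$ are at most $K^{10}$. The elliptical potential lemma gives
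$$\sum_{j\le n}\|z_j\|^2_{\Lambda_j^{-1}}\le\sum_{j\le n}\log\big(1+\|z_j\|^2_{\Lambda_{j-1}^{-1}}\big)=\log\det(\Lambda_n/\varrho)\le\kappa/10^4.\tag{1}$$

## 4 Algorithm

The algorithm has two levels. Algorithm 1 has regret about $\sqrt K+T/N$ when the cumulative losses have range $T$, in the sense defined next. Algorithm 2 reduces the range from $K$ to about $K/\sqrt{\lambda N}$.

For $u\in\mathbb R^{dH}$, define the *gap function*
$$g_u(s,a)=\phi(s,a)^\top u-\min_{a'}\phi(s,a')^\top u,$$
and let $G_u(p)=\mathbb E_p\sum_hg_u(s_h,a_h)$ for a policy $p$. The greedy policy $\pi_u$ has $G_u(\pi_u)=0$, whatever the transitions are. The quantity $|u|=\sup g_u$ is a seminorm, and $|g_u-g_{u'}|\le|u-u'|$.

A *profile* is a function of policies of the form
$$F(p)=b+\mathbb E_p\sum_hc(s_h,a_h),\qquad c(s,a)=\phi(s,a)^\top y+v(s),$$
with $v$ bounded. It has *range* $R$ if some such representation has $|c|\le R$. Ranges add under sums, and constants have range zero.

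Algorithm 1 takes a range $T\ge1$ and a target regret $\Delta$. For a large absolute constant $c_0$, set
$$\epsilon=\kappa^{-c_0},\quad B=T/\epsilon,\quad\gamma=\kappa^{-5},\quad\eta=\kappa^{-7},\quad\tau=\kappa^{-12},\quad L=6H/(\gamma\Delta).$$
To *survey* a policy $\pi$ is to inspect $\lceil\kappa^3\epsilon^{-2}(1+B/\Delta)\rceil$ episodes of it. This gives empirical means $\hat G_u(\pi)$ for all $u$. We leave survey episodes out of the index $k$ and charge $H$ for each at the end.

Let $p_k$ be the mixture played in episode $k$, and put $F_k=V_k-V_k(p_k)$. The algorithm tracks the *slack* $\Delta+\sum_kF_k$ by an estimate $S=b+G_u$, and keeps it almost nondecreasing at every policy. On surveyed policies we write $\hat S=b+\hat G_u$.

> **Algorithm 1 (Slack tracking).** Start from $S\equiv\Delta$ and repeat the following *epoch*.
>
> 1. Construct probes $\pi^1,\dots,\pi^r$ for $S$ (Section 4.1). Set $q_1=\dots=q_r=2$.
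> 2. For *stages* $j=1,2,\dots$:
>    - Compute a distribution $\alpha_j$ on finitely many surveyed policies (Lemma 6).
>    - In each episode $k$, give each $\pi$ in the support of $\alpha_j$ a slot of weight $\alpha_j(\pi)/\hat S(\pi)$. Give probe $i$ a slot of weight $\gamma q_i/\hat S(\pi^i)$. Draw a slot from the normalized weights $p_k$, play it, and receive the total loss $X_k$.
>    - For each probe, set
>    $$\hat y_{k,i}=\frac{X_k}{\hat S(\pi^i)}\Big(\frac{\mathbf 1\{\text{slot }i\text{ drawn}\}}{p_k(i)}-1\Big),\qquad q_i\leftarrow\mathrm{clip}_{[1,3]}\Big(q_i-\frac{\hat y_{k,i}}{L\sqrt K}\Big).$$
>    - Let $Y_{j,i}$ be the sum of $\hat y_{k,i}$ over the stage. End the stage when $\max_i|Y_{j,i}|\ge\tau$. Go to step 3 if also $\max_i\sum_{j'\le j}Y_{j',i}\ge\kappa$.
> 3. Replace $S$ by a fit $b'+G_{u'}$ of $S+\sum_{k\in\text{epoch}}F_k$ (Lemma 5(b)).

### 4.1 Probe Construction

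Start with an empty list. While some $u'$ with $|u'|\le B$ satisfies
$$|\hat G_{u'}(\pi^i)-\hat S(\pi^i)|\le(2/\kappa)\,\hat S(\pi^i)\quad\text{for all listed }\pi^i,\tag{2}$$
append $\pi_{u'}$ to the list and survey it. Such a $G_{u'}$ imitates $S$ on the list but vanishes at $\pi_{u'}$, so $\pi_{u'}$ must point in a new direction.

**Lemma 1.** Suppose $1\le\Delta\le HK$, $T\le K$, $\Delta/2\le S\le3HK$ and $|u|\le\kappa^2T$. With high probability the list has length $r<\kappa$, and every profile $F$ of range $R$ satisfies
$$\sup_p\frac{|F(p)|}{S(p)}\le\max\Big\{\kappa\max_i\frac{|F(\pi^i)|}{S(\pi^i)},\ \frac{4HR}{B}\Big\}.$$

### 4.2 Range Reduction

Under Assumption 1, inspected episodes alone give *fallback policies* $\nu_k$ with regret about $w\approx K/\sqrt{\lambda N}$ from nearly every state. This is affordable only at states where the learner is already ahead. Elsewhere, we limit the probability of actions with large gaps. If such an action starts to catch up, the learner gets ahead at that state, which can then be retired to the fallback.

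Time is divided into *periods*. Period $j$ has a vector $u^j$ and a set $\mathcal D_j$ of *retired* states. With $w$ from Lemma 2, put
$$T=10\kappa^2w,\qquad g^j=g_{u^j},\qquad\Gamma_j=\max\{T,g^j\},\qquad\psi_j(s,a)=\phi(s,a)-\phi(s,\pi_{u^j}(s)).$$

The *restricted MDP* of period $j$ is defined as follows.

- At $s\notin\mathcal D_j$, its actions are the distributions $\sigma$ with $\mathbb E_{a\sim\sigma}g^j(s,a)\le2T$. They have features $\phi(s,\sigma)=\mathbb E_{a\sim\sigma}\phi(s,a)$.
- On entering $\mathcal D_j$, it terminates. The rest of the real episode follows $\nu_k$, and its loss is included in the total.

This is a linear MDP with termination, and its transitions are fixed within the period. In the following definitions, sums run over the first $t$ episodes of the period, and $V_k^{\nu_k}(s)$ is the loss-to-go of $\nu_k$:
$$\bar V_t(s)=\sum_kV_k^{\nu_k}(s),\qquad\xi_{t,h}=\sum_k\theta_{k,h}+\mu_h\tilde V_t,\qquad
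\tilde V_t(s)=\begin{cases}\bar V_t(s),&s\in\mathcal D_j,\\ \min_\sigma\phi(s,\sigma)^\top\xi_t,&s\notin\mathcal D_j.\end{cases}$$
Here $\mu_H=0$. Thus $\tilde V_t$ is the optimal cumulative value of the restricted MDP.

**Lemma 2.** Suppose $N\le\sqrt K$ and $\lambda N\ge\kappa^{c_1}$ for a large absolute constant $c_1$. Using at most $N/2$ inspections in the first $\kappa$ periods, one can construct $\nu_k$ and estimates $\hat\xi_t$ with the following property. For some $w=\kappa^{O(1)}K/\sqrt{\lambda N}\ge H$, with high probability, at all times in these periods:

1. $|\phi(s,a)^\top(\hat\xi_t-\xi_t)|\le w$ for all $(s,a)$, and $\|\hat\xi_t\|\le K^2$.
2. $\bar V_t(s)\le\min_a\phi(s,a)^\top\xi_t+w$ for all $s$ outside a set $\mathcal X$. Every policy visits $\mathcal X$ at most $K^{-2}$ times in expectation.

> **Algorithm 2 (Range reduction).** Set $u^1=0$ and $\mathcal D_1=\emptyset$. For $j=1,2,\dots$:
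>
> 1. Run a fresh copy of Algorithm 1, with range $2T$, on the restricted MDP.
> 2. End the period when $|\psi_j(s,a)^\top\hat\xi_t|\ge\Gamma_j(s,a)/4$ for some $s\notin\mathcal D_j$ and some $a$.
> 3. Set $u^{j+1}=u^j+\hat\xi_t$. Retire permanently every state $s$ that has an action with
> $$g^{j+1}(s,a)<g^j(s,a)-\Gamma_j(s,a)/(2\kappa).$$

## 5 Analysis

We begin with the guarantee for Algorithm 1. It also covers restricted MDPs, whose action sets are polytopes and whose episodes may terminate early.

**Lemma 3.** Let $\sqrt K/\epsilon\le\Delta\le HK$ and $T\le K$. Suppose each $V_k$ is a profile with values in $[0,H]$, and $X_k\in[0,2H]$ has conditional mean equal to $V_k$ at the drawn policy. Then Algorithm 1 uses at most $\kappa^{45}\epsilon^{-3}(1+T/\Delta)$ inspections. With high probability,
$$\sum_{k\le t}\big(V_k(p_k)-V_k(p)\big)\le\Delta\quad\text{for all }p,$$
at every time $t$ up to which all prefix sums of $(V_k)$ have range $T$.

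Combining this with Algorithm 2 gives the main result.

**Theorem 1.** There are an absolute constant $c$ and a learner with inspection budget $N$ such that, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)\le\kappa^c\Big(\sqrt K+\frac K{N\sqrt{1+\lambda N}}\Big).$$

**Theorem 2.** For every $K\ge2$ there is $d=O(\log^2K)$ with the following property. For all $N\ge1$ and $\lambda\in[0,1/(8d)]$, every learner with inspection budget $N$ has
$$\mathbb E\,\mathrm{Reg}(K)=\Omega\Big(\sqrt K+\frac K{N\sqrt{1+\lambda N}\,\log^2K}\Big)$$
on some linear MDP that satisfies Assumption 1. This MDP has two actions, $H=3$ and a fixed loss function. The bound holds even if all per-step losses are revealed.

Theorem 1 is proved in Appendices A and B, and Theorem 2 in Appendix C.

**Discussions.** The second term of the rate is a product of two effects. A set of states of probability $1/N$ can escape inspection. On that set, the learner knows the losses only to accuracy $1/\sqrt{1+\lambda N}$. Theorem 1 says that total losses resolve all other uncertainty at cost $\sqrt K$. Since always $\lambda\le1/d$, Theorem 2 covers the whole range of $\lambda$ up to a constant.

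For $\lambda=0$, our algorithm ignores the losses of inspected episodes. They can then be replaced by calls to the trajectory simulator of Kong et al. (2023). This reduces the number of calls for $\sqrt K$ regret from $\tilde O(K^2)$ to $\tilde O(\sqrt K)$, and no real trajectory is observed.

Our bounds are tight only up to $\mathrm{poly}(d,H,\log K)$. The exponent $c$ is large, and the searches over $u'$ are not known to be efficient. When $N=K$, the algorithms in Section 2 have better dependence on $d$ and $H$.

## 6 Conclusion

We determined how the regret in linear adversarial MDPs depends jointly on the number of episodes, the number of observed trajectories and the exploratory eigenvalue. Optimal regret needs far fewer trajectories than accurate estimation of the feature visitations does. It remains open to find the sharp dependence on $d$ and $H$ and a polynomial-time algorithm. We also do not know the rate when all inspections must come first, as in GLAP.

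## A Analysis of Algorithm 1

In this appendix, exponents written $O(1)$ do not depend on $c_0$. We write $\tilde\epsilon$ for any quantity of size at most $\kappa^{O(1)}\epsilon$. We choose $c_0$ last, so $\tilde\epsilon$ is smaller than each explicit power of $1/\kappa$ below.

The algorithm halts if it exceeds $\kappa$ epochs, $\kappa$ probes in an epoch, or $\kappa^{19}$ stages in an epoch. It also halts if a fit violates $b\ge\Delta/2$. We show by induction that none of this happens and that the hypotheses of Lemma 1 persist.

**Coordinates.** Since $\mathbb E_pv(s_{h+1})=\phi_{p,h}^\top\mu_hv$, profiles form a space of dimension $m'\le m$. Choose $m'$ policies whose evaluation functionals have at least half the largest possible determinant. Identify each profile with its vector of values at these policies. By Cramer's rule,
$$F(p)=\langle x_p,F\rangle\quad\text{with }x_p\in[-2,2]^{m'},$$
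and the standard basis vectors occur among the $x_p$. These coordinates are used only in the analysis.

**Concentration.** The set $\{u:|u|\le B\}$ has an $\epsilon/(8H)$-net in the seminorm $|\cdot|$ of log-cardinality at most $\kappa/10^4$. The total gap along a trajectory lies in $[0,HB]$, so its variance is at most $HB$ times its mean. By Bernstein's inequality, with high probability every survey satisfies
$$|\hat G_u(\pi)-G_u(\pi)|\le\epsilon\big(G_u(\pi)+\Delta/2\big)\quad\text{for all }|u|\le B.\tag{3}$$
In particular, $|\hat S-S|\le\epsilon S$.

The slot weights sum to at most $3/\Delta$. Hence $p_k(i)\hat S(\pi^i)\ge\gamma\Delta/3$ and $|\hat y_{k,i}|\le L$. The conditional mean of $\hat y_{k,i}$ is $y_{k,i}=F_k(\pi^i)/\hat S(\pi^i)$, and $L\sqrt K=\tilde\epsilon$.

Let $q_{k,i}$ be the value of $q_i$ used in episode $k$. By Azuma's inequality, with high probability every interval of episodes satisfies
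$$\Big|\sum_k(\hat y_{k,i}-y_{k,i})\Big|\le\tilde\epsilon,\qquad\Big|\sum_kq_{k,i}(\hat y_{k,i}-y_{k,i})\Big|\le\tilde\epsilon.\tag{4}$$
The rest of this appendix is deterministic given (3) and (4). Lemma 1 uses only (3).

**Lemma 4.** If $F$ has range $R$, then for every $u$ there is $u'$ such that
$$|u'|\le|u|+2HR\qquad\text{and}\qquad G_u+F=\min_p(G_u+F)(p)+G_{u'}.$$

*Proof.* Let $c$ represent $F$, and let $W$ be the optimal cost-to-go for the cost $g_u+c$. Since $g_u$ is nonnegative and vanishes along $\pi_u$, we have $|W|\le(H-h+1)R$ on layer $h$.

The advantage $g_u+c+PW-W$ is linear in $\phi$ up to a function of the state, and its minimum over actions is zero. It therefore equals some $g_{u'}$, and it is at most $|u|+2HR$. Summing it along a trajectory and taking expectations gives the identity. ∎

*Proof of Lemma 1.* By (3), passing test (2) implies $|G_{u'}-S|\le3S/\kappa$ on the list. Conversely, $|G_{u'}-S|\le S/\kappa$ on the list implies passing.

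Put $z_i=x_{\pi^i}/S(\pi^i)$ and $\varrho=K^{-10}$. Suppose $\pi^j=\pi_{u'}$ is appended with $j\le\kappa$, and let $F=S-G_{u'}$. Then
$$\langle z_j,F\rangle=1,\qquad\|F\|^2_{\Lambda_{j-1}}\le\tfrac12+9j/\kappa^2\le1.$$
Thus $\|z_j\|_{\Lambda_{j-1}^{-1}}\ge1$, and (1) gives $r<\kappa$.

Now let $F$ have range $R$, and suppose $\beta=\sup|F|/S$ exceeds the claimed bound. Changing sign if needed, assume $\inf F/S=-\beta$. Then $S+F/\beta$ has infimum zero. By Lemma 4 it equals some $G_{u'}$ with $|u'|\le\kappa^2T+2HR/\beta\le B$. On the list, $|G_{u'}-S|\le S/\kappa$. So $u'$ passes (2), contradicting termination. ∎

**Lemma 5.** Let $F$ have a known range $R\le\kappa^{O(1)}T$. Suppose the ratios $F(\pi^i)/S(\pi^i)$ are bounded by $\kappa^{O(1)}$ and known to within $\tilde\epsilon$. Without further inspections, one can find:

(a) a policy that minimizes $F/S$ to within $\tilde\epsilon$;

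(b) $b'$ and $u'$ with $|u'|\le|u|+2HR$ and $|S+F-b'-G_{u'}|\le\tilde\epsilon S$ everywhere.

*Proof.* For (a), the number $\beta=\sup(-F/S)$ has $|\beta|\le\kappa^{O(1)}$ by Lemma 1. Lemma 4, applied with the zero vector, gives $F+\beta S=G_{u'}$ with $|u'|\le\kappa^{O(1)}T$.

Search within these bounds for a pair $(\beta,u')$ whose empirical residual on each probe, divided by $\hat S$, is at most $\tilde\epsilon$. The exact pair qualifies by (3). For any qualifying pair, the profile $F+\beta S-G_{u'}$ has range $\kappa^{O(1)}T$ and size at most $\tilde\epsilon S$ on the probes. By Lemma 1, it has size at most $\tilde\epsilon S$ everywhere.

Hence $F/S\ge-\beta-\tilde\epsilon$ everywhere, while $F/S\le-\beta+\tilde\epsilon$ at $\pi_{u'}$. This proves (a).

For (b), Lemma 4 supplies an exact pair $(b',u')$ within the stated bound. The same search and argument apply. ∎

Fix an epoch. Let $F^j$ be the sum of $F_k$ over stage $j$, or over its elapsed part. It has range $2T$, being a difference of two prefix sums plus a constant. By (3) and (4), $Y_{j,i}$ estimates $F^j(\pi^i)/S(\pi^i)$ to within $\tilde\epsilon$. Since $|Y_{j,i}|\le\tau+L$, Lemma 1 gives $|F^j|\le2\kappa\tau S$.

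For a finitely supported distribution $\alpha$ on policies, write $F[\alpha]=\sum_\pi\alpha(\pi)F(\pi)/S(\pi)$. Put $f_j=F^j/(2\kappa\tau)$, so that $|f_j[\alpha]|\le1$.

**Lemma 6.** With at most $\kappa^{20}$ surveys per stage, one can choose $\alpha_j$ so that for all $J\le\kappa^{19}$ and all $\alpha$,
$$\sum_{j\le J}f_j[\alpha_j]\le\sum_{j\le J}f_j[\alpha]+3\eta J+\kappa/\eta.$$

*Proof.* Let $h_j(\alpha)=f_j[\alpha]+\eta f_j[\alpha]^2$, $\Psi_j=\sum_{i\le j}h_i$ and $\Psi_j^*=\inf\Psi_j$.

We first find $\alpha_j$ with $\Psi_{j-1}(\alpha_j)\le\Psi_{j-1}^*+\eta$ by the Frank–Wolfe method, starting at a probe. By Lemma 5(b) and (3), each $f_i[\alpha]$ with $i<j$ is known to within $\tilde\epsilon$ whenever $\alpha$ is supported on surveyed policies. Lemma 5(a) therefore minimizes the gradient $\sum_{i<j}(1+2\eta f_i[\alpha])f_i[\cdot]$ to within $\tilde\epsilon$.

Survey the minimizer and move toward it with step $\vartheta=\kappa^{-19}/16$. By convexity, the suboptimality $e$ becomes at most
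$$(1-\vartheta)e+\vartheta\tilde\epsilon+4\eta\vartheta^2\kappa^{19}.$$
Initially $e\le3\kappa^{19}$. After $\kappa^{20}$ steps, $e\le3\kappa^{19}\exp(-\kappa/16)+\tilde\epsilon+\eta/4\le\eta$.

Next, fix $\alpha$ and let $z=\sum_\pi(\alpha-\alpha_j)(\pi)\,x_\pi/S(\pi)$, so that $\|z\|^2\le16m$. Comparing with the midpoint of $\alpha$ and $\alpha_j$ gives
$$\Psi_{j-1}(\alpha)\ge\Psi^*_{j-1}-\eta+\frac\eta2\sum_{i<j}\langle z,f_i\rangle^2.$$
Also $h_j(\alpha)\ge h_j(\alpha_j)-2|\langle z,f_j\rangle|+\eta\langle z,f_j\rangle^2$. With $\Lambda_j=I/(16m)+\sum_{i\le j}f_if_i^\top$, adding these inequalities yields
$$\begin{aligned}\Psi_j(\alpha)-\Psi_{j-1}^*-h_j(\alpha_j)&\ge-\frac{3\eta}2+\frac\eta2\|z\|_{\Lambda_j}^2-2\|z\|_{\Lambda_j}\|f_j\|_{\Lambda_j^{-1}}\\&\ge-\frac{3\eta}2-\frac2\eta\|f_j\|^2_{\Lambda_j^{-1}}.\end{aligned}$$
Take the infimum over $\alpha$, sum over $j$, and use (1). The claim follows from $f_j[\alpha]\le h_j(\alpha)\le f_j[\alpha]+\eta$. ∎

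The next lemma shows that each completed stage earns more on the probes than it loses to approximation.

**Lemma 7.** Let $F$ be the sum of $F_k$ from the start of an epoch to any time in its stage $J$. Then $J<\kappa^{19}$ and $F\ge-\kappa^{-2}S$.

*Proof.* Assume $J\le\kappa^{19}$. Each $q_i$ runs projected gradient descent on $[1,3]$, whose regret on any interval is at most $3L\sqrt K$. On stage $j$, compare it with the constant $2-\mathrm{sign}(Y_{j,i})$. Using (4),
$$\sum_kq_{k,i}y_{k,i}\le2Y_{j,i}-|Y_{j,i}|+\tilde\epsilon.$$
The identity $F_k(p_k)=0$ reads
$$\sum_\pi\alpha_j(\pi)\frac{F_k(\pi)}{\hat S(\pi)}=-\gamma\sum_iq_{k,i}y_{k,i}.$$
Sum it over the stage, and replace $\hat S$ by $S$ on the left using (3). This gives
$$F^j[\alpha_j]\ge\gamma\sum_i\big(|Y_{j,i}|-2Y_{j,i}\big)-\tilde\epsilon.$$

Each completed stage has $\sum_i|Y_{j,i}|\ge\tau$, and $\sum_jY_{j,i}\le\kappa+1$ throughout the epoch. By Lemma 6, every policy $p$ satisfies
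$$\begin{aligned}\frac{F(p)}{S(p)}&\ge\gamma\tau(J-1)-2\gamma\kappa(\kappa+1)-2\kappa\tau(3\eta J+\kappa/\eta)-\tilde\epsilon\\&\ge\tfrac12\kappa^{-17}J-\kappa^{-2}.\end{aligned}$$
At a probe, the left side is at most $\kappa+2$. So stage $\kappa^{19}$ is never reached. ∎

*Proof of Lemma 3.* By Lemmas 5(b) and 7, a completed epoch replaces $S$ by $S'\ge(1-2\kappa^{-2})S$. The probe that ended the epoch has $S'(\pi^i)\ge\kappa S(\pi^i)/2$.

Let $S_e$ be the estimate in epoch $e$. For $e'\le e\le\kappa$, we get $S_e\ge S_{e'}/2$, and in particular $S_e\ge\Delta/2$. Also $S_e\le(1+\tilde\epsilon)^\kappa(\Delta+HK)\le3HK$ and $|u|\le4H\kappa T\le\kappa^2T$. Thus the hypotheses of Lemma 1 persist.

To count epochs, define
$$D(S)=\sup_{p_1,\dots,p_{m'}}\big|\det\big(x_{p_l}/S(p_l)\big)_{l\le m'}\big|.$$
Take any basis of the form $z_l=x_{p_l}/S'(p_l)$ and write $x_{\pi^i}/S(\pi^i)=\sum_lc_lz_l$. Pairing with $S'$ gives $\sum_lc_l\ge\kappa/2$, so some $c_l\ge\kappa/(2m)$.

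Replace that column by $x_{\pi^i}/S(\pi^i)$, and rescale the others to $x_{p_l}/S(p_l)$. This shows
$$D(S)\ge\frac\kappa{2m}(1-2\kappa^{-2})^mD(S')\ge2D(S').$$
Since $(3HK)^{-m}\le D\le(2m)^m$, there are fewer than $\kappa$ epochs.

At any time in epoch $e$, Lemma 7 and the fitting errors of the earlier epochs give
$$\Delta+\sum_kF_k\ge(1-\kappa^{-2})S_e-\tilde\epsilon\sum_{e'<e}S_{e'}\ge(1-\kappa^{-2}-2\kappa\tilde\epsilon)S_e\ge0.$$
This is the regret bound. There are at most $\kappa^{41}$ surveys, which gives the inspection bound. ∎

## B Analysis of Algorithm 2

*Proof of Lemma 2.* We construct exploratory policies, then the fallback policies, and then $\hat\xi_t$.

**Exploratory policies.** Run the probe construction once in the original MDP, with $S\equiv\Delta=1$ and range parameter $1/\lambda$. This takes at most $\kappa^5\epsilon^{-3}/\lambda\le N/4$ inspections.

For a unit vector $y$, let $f(s)=\max_a(\phi(s,a)^\top y)^2$. The profile $p\mapsto\mathbb E_pf(s_h)/\lambda$ has range $1/\lambda$, and its supremum is at least $1$ by Assumption 1. By Lemma 1, some probe has $\mathbb E f(s_h)\ge\lambda/\kappa$.

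Let $\pi^{\exp}_h$ follow a uniformly random probe to layer $h$. There it plays uniformly on a barycentric spanner of the state's features, that is, a maximum-volume basis among them. Every feature of that state is a combination of the spanner with coefficients in $[-1,1]$. The covariance at layer $h$ therefore satisfies
$$\Sigma_h\succeq\frac{\lambda}{\kappa^2d^2}I\succeq\lambda_0I,\qquad\lambda_0=\lambda/\kappa^4.$$

**Regression.** Put $n=\lfloor N/\kappa^3\rfloor$ and $w_0=K/\sqrt{\lambda_0n}$. At the start of each period, inspect $n$ fresh episodes of each $\pi_h^{\exp}$. Like surveys, these are left out of the index $k$. Write $\hat{\mathbb E}$ for their empirical mean, and set
$$\hat\Sigma_h=\hat{\mathbb E}[\phi\phi^\top],\qquad\hat\mu_hV=\hat\Sigma_h^{-1}\hat{\mathbb E}[\phi V(s_{h+1})].$$

Since $\lambda_0n\ge\kappa$, the matrix Chernoff bound gives $\hat\Sigma_h\succeq\Sigma_h/2$. Hence $\|\hat\Sigma_h^{-1}\Sigma_h^{1/2}\|\le2/\sqrt{\lambda_0}$. For a fixed function $f$ of the transition with $|f|\le1$, Bernstein's inequality on the coordinates of $\Sigma_h^{-1/2}\phi f$ gives, with high probability,
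$$\|\hat\Sigma_h^{-1}(\hat{\mathbb E}-\mathbb E)[\phi f]\|\le\kappa^{O(1)}w_0/K.$$
Take $f$ to be a coordinate of $\phi$, or a multiple of $V(s_{h+1})-PV(s_h,a_h)$. This gives
$$\|\hat\Sigma_h^{-1}\Sigma_h-I\|\le\kappa^{O(1)}w_0/K,\qquad\|\hat\mu_hV-\mu_hV\|\le\kappa^{O(1)}w_0\quad\text{for }|V|\le HK.\tag{5}$$
By a net argument, the second bound holds uniformly over any family of functions $V$ that is fixed before the batch and is $O(1)$-Lipschitz in $2d$ parameters of size at most $K^2$.

**Fallback policies.** The action-value function of $\nu_k$ under $\ell_k$ is $\phi^\top\omega_k$, with $\|\omega_{k,h}\|\le H\sqrt d$.

In episode $k$, select each layer $h$ with probability $n/K$, as mutually exclusive events. If $h$ is selected, play $\pi_h^{\exp}$ through layer $h$ and $\nu_k$ afterwards, and inspect the episode. Set
$$\hat\omega_{k,h}=\frac Kn\,\mathbf 1\{h\text{ selected}\}\,\hat\Sigma_h^{-1}\phi(s_h,a_h)\sum_{h'\ge h}\ell_k(s_{h'},a_{h'}).$$

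In such an episode Algorithm 1 receives $X_k=0$. Otherwise it receives the total loss divided by $1-Hn/K$. Its feedback is thus unbiased and lies in $[0,2H]$. With high probability, these episodes and the regression batches together use at most $N/4$ inspections.

Writing $\mathbb E_k$ for the conditional expectation given the past, we have
$$\mathbb E_k\hat\omega_{k,h}=\hat\Sigma_h^{-1}\Sigma_h\omega_{k,h},\qquad\|\hat\omega_{k,h}\|\le2Hw_0,\qquad\mathbb E_k\|\hat\omega_{k,h}\|^2\le4dH^2w_0^2/K.$$
Let $\Omega_t$ and $\hat\Omega_t$ be the sums of $\omega_k$ and $\hat\omega_k$ within the period. Freedman's inequality and (5) give, with high probability,
$$\|\hat\Omega_t-\Omega_t\|\le\kappa^{O(1)}w_0,\qquad\sum_k\|\hat\omega_k\|^2\le\kappa^{O(1)}w_0^2.\tag{6}$$

Define
$$\Phi_s(\Omega)=\min_{x\in\mathrm{conv}\{\phi(s,a)\}_a}\Big(x^\top\Omega+\frac{w_0}2\|x\|^2\Big).$$
Let $\nu_k(s)$ be an action distribution whose mean feature $x_k(s)$ is the minimizer at $\hat\Omega_{k-1}$. The function $\Phi_s$ is $(1/w_0)$-smooth, its gradient is the minimizer, and it is within $w_0/2$ of $\min_a\phi(s,a)^\top\Omega$. Telescoping gives
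$$\Big|\sum_{k\le t}x_k(s)^\top\hat\omega_k-\min_a\phi(s,a)^\top\hat\Omega_t\Big|\le w_0+\frac1{2w_0}\sum_k\|\hat\omega_k\|^2.$$

Note that $\bar V_t(s)=\sum_{k\le t}x_k(s)^\top\omega_k$. For a fixed $s$, Freedman's inequality and (5) bound $|\sum_{k\le t}x_k(s)^\top(\hat\omega_k-\omega_k)|$ by $\kappa^{O(1)}w_0$ at all times, except with probability $\delta/K^{10}$. Let $\mathcal X$ be the set of states where this bound fails. For some $w_1=\kappa^{O(1)}w_0$,
$$\big|\bar V_t(s)-\min_a\phi(s,a)^\top\Omega_t\big|\le w_1\qquad(s\notin\mathcal X).\tag{7}$$

In each layer, all features are combinations of at most $d$ of them with coefficients in $[-2,2]$. So a fixed measure $\bar\mu$ of total mass at most $2m$ is pointwise at least the initial distribution and every $P(\cdot\mid s,a)$. By Markov's inequality, $\bar\mu(\mathcal X)\le K^{-2}$ with high probability. This gives the stated bound on visits to $\mathcal X$.

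**The estimates.** Let $D=\tilde V_t-\bar V_t$. Then $|D|\le HK$, $D=0$ on $\mathcal D_j$, and $\xi_{t,h}=\Omega_{t,h}+\mu_hD$. Working backwards in $h$, set $\hat\xi_{t,h}=\hat\Omega_{t,h}+\hat\mu_h\hat D$, where $\hat\mu_H=0$ and
$$\hat D(s)=\mathbf 1\{s\notin\mathcal D_j\}\,\mathrm{clip}_{[-HK,HK]}\Big(\min_\sigma\phi(s,\sigma)^\top\hat\xi_t-\min_a\phi(s,a)^\top\hat\Omega_t\Big).$$
By backward induction, the uniform version of (5) applies to $\hat D$, and $\|\hat\xi_t\|\le K^2$.

Let $e_h$ be the supremum of $|\phi^\top(\hat\xi_t-\xi_t)|$ on layer $h$. By (6) and (7), $|\hat D-D|\le e_{h+1}+\kappa^{O(1)}w_0$ on $\mathcal S_{h+1}\setminus\mathcal X$. Hence
$$e_h\le e_{h+1}+\kappa^{O(1)}w_0+2HK\bar\mu(\mathcal X),$$
which proves part 1.

At an unretired state $s\notin\mathcal X$, (7) gives $D(s)\ge-w_1+\min_aPD(s,a)$. Backward induction then gives $PD\ge-H(w_1+1)$ everywhere. Since $\phi^\top\xi_t=\phi^\top\Omega_t+PD$, part 2 follows from (7). ∎

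From now on we work on the event of Lemma 2. Write $\xi^j$, $\hat\xi^j$ and $\tilde V^j$ for the values at the end of period $j$. The last period ends with the game.

**Lemma 8.** There are fewer than $\kappa$ periods. In each of them, all prefix sums of the restricted losses have range $2T$.

*Proof.* Suppose the pair $(s,a)$ ends period $j\le\kappa$. The state $s$ was not retired earlier. So for every action $a'$ and every $i<j$,
$$\Gamma_{i+1}(s,a')\ge\Big(1-\frac1{2\kappa}\Big)\Gamma_i(s,a'),\qquad\text{and hence}\qquad\Gamma_i(s,a')\le2\Gamma_j(s,a').$$
The sequence $g^1(s,a'),\dots,g^j(s,a')$ starts at zero, and its decreases sum to at most $\Gamma_j(s,a')$. Its total variation is therefore at most $3\Gamma_j(s,a')$.

Let $z=\psi_j(s,a)/\Gamma_j(s,a)$, placed in the block of $\mathbb R^{dH}$ for the layer of $s$. For $i<j$, the number $\psi_j(s,a)^\top\hat\xi^i$ is the increment of the gap of $a$ minus the increment of the gap of $\pi_{u^j}(s)$. The latter action has $\Gamma_j=T$. Thus
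$$\sum_{i<j}|z^\top\hat\xi^i|\le6,\qquad|z^\top\hat\xi^j|\ge1/4.$$
With $\Lambda_{j-1}=I+\sum_{i<j}\hat\xi^i\hat\xi^{i\top}$, we get $\|z\|^2_{\Lambda_{j-1}}\le37$, and so $\|\hat\xi^j\|^2_{\Lambda_{j-1}^{-1}}\ge1/592$. By (1), at most $0.06\kappa$ periods end this way.

For the range, backward induction shows that one episode changes $\phi(s,a)^\top\xi_t$ by an amount in $[0,H]$. The stopping rule and Lemma 2 then give, throughout the period and for all $s\notin\mathcal D_j$,
$$|\psi_j(s,a)^\top\xi_t|\le\Gamma_j(s,a)/4+2w+H\le\Gamma_j(s,a)/3.\tag{8}$$
Every restricted action has $\mathbb E_{a\sim\sigma}\Gamma_j(s,a)\le3T$, so $|\xi_t|\le2T$ in the restricted MDP. In that MDP, the cumulative loss of a policy $p$ is $\mathbb E\tilde V_t(s_1)+G_{\xi_t}(p)$, which has range $2T$. ∎

**Lemma 9.** For every policy $\pi$, we have $\sum_j\mathbb E\tilde V^j(s_1)\le\sum_kV_k(\pi)+1$.

*Proof.* Let $\Xi^j=\sum_{i\le j}\xi^i$. By Lemmas 2 and 8, $|\phi^\top(\Xi^j-u^{j+1})|\le\kappa w$. Fix $s\notin\mathcal X$ and define
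$$M_j=\min_a\phi(s,a)^\top\Xi^j,\qquad Z_j(s)=M_j-\sum_{i\le j}\tilde V^i(s).$$
We show that $Z_j(s)\ge0$ for all $j$. We have $Z_0(s)=0$, and for every action $a$,
$$\phi(s,a)^\top\xi^j=M_j-M_{j-1}+g_{\Xi^j}(s,a)-g_{\Xi^{j-1}}(s,a).\tag{9}$$

*Before retirement, $Z$ does not decrease.* Let $s\notin\mathcal D_j$, and let $a^*$ attain $M_j$. By (8),
$$0\ge\psi_j(s,a^*)^\top\Xi^j\ge g^j(s,a^*)-2\kappa w-\Gamma_j(s,a^*)/3.$$
This forces $g^j(s,a^*)\le T$, so $a^*$ is a restricted action. By (9), $\tilde V^j(s)\le M_j-M_{j-1}$.

*At retirement, $Z$ gains $\kappa w$.* Suppose action $a$ retires $s$ at the end of period $j$, and write $\Gamma=\Gamma_j(s,a)$. The distribution with weight $T/\Gamma$ on $a$ and the rest on $a^*$ is a restricted action. By (9),
$$\tilde V^j(s)-(M_j-M_{j-1})\le\frac T\Gamma\Big(-\frac\Gamma{2\kappa}+4\kappa w\Big)\le-\kappa w.$$

*After retirement, $Z$ loses at most $w$ per period.* By Lemma 2 and (9),
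$$\tilde V^j(s)\le\min_a\phi(s,a)^\top\xi^j+w\le M_j-M_{j-1}+w.$$

There are fewer than $\kappa$ periods, so the final value $Z_J$ is nonnegative outside $\mathcal X$. On $\mathcal X$ it is at least $-HK$. Telescoping along a trajectory of $\pi$ gives
$$\sum_kV_k(\pi)-\sum_j\mathbb E\tilde V^j(s_1)=\mathbb E_\pi\sum_h\Big(\phi(s_h,a_h)^\top\Xi^J-\sum_j\tilde V^j(s_h)\Big)\ge\mathbb E_\pi\sum_hZ_J(s_h)\ge-1.$$
This proves the lemma. ∎

*Proof of Theorem 1.* We may reduce $N$ to at most $\sqrt K$. For a range $R$, put
$$\Delta(R)=\kappa^{47}\epsilon^{-3}\big(\sqrt K+R/N\big).$$
The theorem is trivial if $N<\kappa^{47}\epsilon^{-3}$, or if the value of $\Delta$ used below exceeds $HK$. Otherwise, by Lemma 3, one run of Algorithm 1 with parameters $R$ and $\Delta(R)$ uses at most $N/(2\kappa)$ inspections.

Inspected episodes contribute at most $HN\le H\sqrt K$ to the regret. Replacing the mixtures $p_k$ by the drawn policies contributes at most $H\sqrt{\kappa K}$, by Azuma's inequality.

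If $\lambda N<\kappa^{c_1}$, run Algorithm 1 on the original MDP, where all prefix sums have range $K$. The remaining regret is at most $\Delta(K)$. This suffices because $\sqrt{1+\lambda N}\le\kappa^{c_1}$.

If $\lambda N\ge\kappa^{c_1}$, then $2T\le K$, and we run Algorithm 2 with $\Delta=\Delta(2T)$. By Lemmas 3 and 8, the loss in period $j$ is at most $\mathbb E\tilde V^j(s_1)+\Delta$. By Lemma 9, the remaining regret is at most $\kappa\Delta+1$. The bound follows from $T=\kappa^{O(1)}K/\sqrt{\lambda N}$.

The failure probabilities sum to at most $\delta$. If a subroutine halts or the budget would be exceeded, the learner stops inspecting and plays arbitrarily. The budget therefore holds surely. ∎

## C Construct the Hard Instances

We hide a direction $v\in\{\pm1\}^n$ in a rare set of states. Their distribution is chosen so that the value of any given policy is almost independent of $v$.

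Choose an even $n=O(\log K)$ such that $K\cos^{2n}(\pi/8)\le\zeta^2/10$, where $\zeta=1/(10nK)$. Put
$$d=n^2+1,\qquad\rho=\frac1{10N},\qquad\beta=\frac1{10\sqrt{1+\lambda N}}.$$
Below, $\mathbb E_z$ and $\mathbb E_v$ are uniform averages over $\{\pm1\}^n$.

**The hidden distribution.** For even $t$, define
$$y(t)=\frac{t^2-1}{n^2},\qquad f(t)=\frac4\pi\int_{\pi/8}^{3\pi/8}\cos(\omega t)\,d\omega=\cos\Big(\frac{\pi t}4\Big)\frac{\sin(\pi t/8)}{\pi t/8}.$$
We have $f(0)=1$ and $f(\pm4)<0$. Also $f(t)=0$ for $|t|\in\{2,6,8,10\}$, and $|f(t)|<1/4$ for $|t|\ge12$. So $1-2f$ and $y$ always have the same sign, and
$$D_v(z)=\frac{2^{-n}}Z\cdot\frac{1-2f(v^\top z)}{y(v^\top z)}$$
is a probability distribution for a normalizer $Z$ that does not depend on $v$.

Let $p_0=\Pr_z(v^\top z=0)\ge1/(n+1)$. This is the largest atom of $v^\top z$. Since $1-2f\le3$ and $\sum_{t\ne0\text{ even}}(t^2-1)^{-1}=1$,
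$$1\le n^2p_0\le Z\le4n^2p_0.$$

The expansion $e^{i\omega v^\top z}=\prod_j(\cos\omega+iv_jz_j\sin\omega)$ shows that every Fourier coefficient of $z\mapsto f(v^\top z)$ has modulus at most $\cos^n(\pi/8)$. By Parseval's identity, every $r:\{\pm1\}^n\to[0,1]$ satisfies
$$\mathbb E_v\big(\mathbb E_z[r(z)f(v^\top z)]\big)^2\le\cos^{2n}(\pi/8).\tag{10}$$

**The MDP.** Write $[c,x]=(c,x)/\sqrt2$ for $c\in\mathbb R$ and $x\in\mathbb R^{n\times n}$, and let $e_1,\dots,e_{n^2}$ be the standard basis of $\mathbb R^{n\times n}$. Put $M_v=vv^\top/n-I/n^2$. Then $\|M_v\|_F\le1$ and $\langle zz^\top/n,M_v\rangle=y(v^\top z)$. Both actions at a state have the same feature unless stated otherwise.

- *Layer 1.* The state is uniform over $2n^2$ states with features $[1,\pm e_i]$.
- *Layer 2.* The state is independent of layer 1. With probability $\rho$ it is a hidden state $z\sim D_v$, which has a safe action $[1,0]$ and a risky action $[1,zz^\top/n]$. Otherwise it is one of $2n^2$ states $[1,\pm e_i]$, each with conditional probability $2\lambda$, or else an idle state $[1,0]$.
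- *Layer 3.* From feature $[1,x]$, draw a bit $c$ with mean $(1+\beta\langle x,M_v\rangle)/2$, and independently a uniform $\pm e_i$. The resulting state has feature $[c,\pm e_i]$ and loss $c$.

All other losses are zero, so the per-step losses reveal nothing beyond their total. Transitions and losses are linear, with $\|\mu_hV\|\le2\sup|V|$ and $\|\theta_3\|=\sqrt2$. The states with features $[\cdot,\pm e_i]$ and the idle state give covariance at least $\lambda I$ in each layer, so Assumption 1 holds.

Let $r_\pi(z)$ be the probability that $\pi$ takes the risky action at $z$. The effects of the states $[1,\pm e_i]$ cancel, so
$$V^v(\pi)=\frac12+\frac{\rho\beta}{2Z}\,\mathbb E_z\big[r_\pi(z)\big(1-2f(v^\top z)\big)\big],\qquad\min_\pi V^v(\pi)=\frac12-\frac{\rho\beta p_0}{2Z}.$$
Define also $V^0(\pi)=\frac12+\frac{\rho\beta}{2Z}\mathbb E_zr_\pi(z)$.

*Proof of Theorem 2.* Let $\mathcal E_v$ be the event that some played policy has $|\mathbb E_z[r_{\pi_k}(z)f(v^\top z)]|>\zeta$. We compare three experiments.

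- $\mathbb P_v$ is the real interaction.
- $\mathbb Q_v$ returns a bit of mean $V^0(\pi_k)$ in uninspected episodes. It conditions inspected episodes on avoiding the hidden states.
- $\mathbb Q_0$ is $\mathbb Q_v$ with $M_v$ replaced by zero in inspected episodes. It does not depend on $v$.

By (10), Markov's inequality and a union bound over episodes, $\mathbb E_v\mathbb Q_0(\mathcal E_v)\le1/10$. Fix $v$ with $\mathbb Q_0(\mathcal E_v)\le1/10$.

The divergence of a bit of mean $(1+x)/2$ from a fair bit is at most $x^2$. So each inspected episode adds at most $4\lambda\beta^2\|M_v\|_F^2$ to $\mathrm{KL}(\mathbb Q_v\|\mathbb Q_0)$, and other episodes add nothing. By Pinsker's inequality, their total variation distance is at most $\beta\sqrt{2\lambda N}\le0.15$.

Now couple $\mathbb P_v$ and $\mathbb Q_v$ until $\mathcal E_v$ occurs. An inspected episode breaks the coupling with probability at most $\rho$. Any other episode breaks it with probability at most $|V^v(\pi_k)-V^0(\pi_k)|\le\zeta$. Therefore
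$$\mathbb P_v(\mathcal E_v)\le0.1+0.15+N\rho+K\zeta<1/2.$$

Outside $\mathcal E_v$, every episode has regret at least
$$\frac{\rho\beta}{2Z}(p_0-2\zeta)\ge\frac{\rho\beta}{16n^2}.$$
Regret is nonnegative because the loss is fixed. Thus
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac K{3200\,n^2N\sqrt{1+\lambda N}}.$$

For the term $\sqrt K$, remove the hidden states and give the idle state the two actions $[1,\pm e_1]$. Replace $\beta M_v$ by $\pm e_1/(4\sqrt K)$, with unknown sign. Even if all episodes are inspected, the two instances have divergence at most $3/16$, and hence total variation distance below $1/2$.

The idle state has probability at least $1/2$, and the wrong action there costs $1/(4\sqrt K)$. So one of the two instances has expected regret $\Omega(\sqrt K)$. Taking the harder of the two constructions proves the theorem. ∎
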